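\documentclass[oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsthm,amssymb,geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Popularity Bias Amplification Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We determine how item popularity enters the scores of a spectral recommender. Assuming only that users are independent, we show that the scores of unseen items are, up to sampling error, the Bayes scores multiplied by an explicit gain. The gain is a divided difference of the spectral filter, taken at the popularity of the item. From this law we classify the popularity-neutral models and obtain a closed-form correction of the truncated SVD. We also show that under Zipf's law a rank-$k$ model can be asymptotically perfectly aligned with popularity and yet recommend only items of popularity rank $(1+o(1))k$.
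\end{abstract}
\maketitle

\section*{Introduction}

The spectral account of \textbf{popularity bias}, due to Lin et al.\ \cite{Lin}, has two parts. A trained model \emph{memorizes} popularity in its leading singular vector, and dimension reduction then \emph{amplifies} it in the recommendations. Lyubinin \cite{Ly} extended the memorization estimates to arbitrary popularity distributions and to the top-$k$ singular subspace. Amplification is the part that affects users, and much less is known about it. The amplification theorem of \cite{Lin} is a lower bound for a single item under Zipf's law, and the bound is zero unless the first singular value exceeds the sum of all the others.

The existing evidence also points in two directions. Matrix factorization favours popular items \cite{Zhu}, more so in low dimension \cite{OT}. On the other hand, the top eigenvalues of a graph with skewed degrees follow its largest degrees \cite{MP}, and autoencoders tend to copy their input \cite{St2}. Liu, Baek and Eliassi-Rad \cite{LBE} observed that such specialization harms the most popular items. They proved that the top-$k$ projector tends to a coordinate projector when $k$ items are very popular and all the others have bounded degree. Column normalization \cite{Nik} and the zero-diagonal constraint of EASE \cite{St1} are common remedies.

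We show that one formula accounts for both effects and both remedies. Consider a model that multiplies the singular component with squared singular value $\lambda$ by $h(\lambda)$. We define its \textbf{popularity gain} by
\[
g_h(\lambda,\rho)=\lambda\,\frac{h(\lambda)-h(\rho)}{\lambda-\rho}.
\]
Our results are as follows.
\begin{enumerate}
\item \textbf{The gain law} (Theorem \ref{t1}). For an item of popularity $\rho$, the model multiplies the $\lambda$-component of the true preferences by $g_h(\lambda,\rho)$. The error bound is non-asymptotic. It needs no latent factor model, no spectral gap and no assumption on the popularity distribution. For the truncated SVD the gain on retained components increases with popularity up to $\sigma_k^2$ and is zero beyond $\sigma_k^2$. A change of the item embeddings, with no tuning parameter, removes this dependence (Corollary \ref{c2}).
\item \textbf{Classification of neutral models} (Theorem \ref{t2}). Among all combinations of item weighting, smooth filtering and output rescaling, exactly two families are free of popularity bias: square-root normalization with any filter, and ridge regression with the rescaling used by EASE. Without weighting, the filters that never disadvantage the more popular item are exactly the convex ones.
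\item \textbf{What a rank-$k$ model recommends} (Theorem \ref{t3}, Corollary \ref{c3}). In latent factor models we find the entrywise limit of the scores, for all items except those about as popular as the $k$-th. When tastes are strong, the model gives the true probabilities to the less popular items and zero to the more popular ones. Alignment with popularity therefore does not imply that the most popular items are recommended.
\end{enumerate}

We use leave-one-out conditioning, a standard tool for spectral methods \cite{CCFM}. The entrywise theory surveyed there, and the diagonal corrections for heteroskedastic PCA \cite{ZCW}, truncate at a spectral gap, whereas we truncate anywhere. For ridge-type filters in a latent factor model, the dependence on popularity can be read from the population formula of Srisoparp and Ponnoprat \cite[Lemma 2]{SP}. As in \cite{Ly}, our models are spectral. We do not treat nonlinear links, ranking losses or normalization by user degrees.

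\textbf{Preliminaries} sets up the models. \textbf{Popularity bias amplification} proves the gain law, then states and discusses the other two theorems. Their proofs are in the \textbf{Appendix}.

\section{Preliminaries}

\subsubsection*{Interaction matrix and SVD (following \cite{Ly})}
\begin{itemize}
\item $Y\in\{0,1\}^{n\times m}$ records the interactions of $n$ users with $m$ items. Its columns are $y_i$. A prime denotes the transpose and $e$ is the all-ones vector. The popularity vector is $r=Y'e$, so $r_i=\|y_i\|^2$.
\item $H=YY'$ has eigenvalues $\sigma_1^2\ge\dots\ge\sigma_n^2\ge0$ and orthonormal eigenvectors $p_1,\dots,p_n$. For $\sigma_j>0$ the right singular vector is $q_j=Y'p_j/\sigma_j$.
\item $P_k$ and $\Pi_k$ project onto the spans of $p_1,\dots,p_k$ and of $q_1,\dots,q_k$. The alignment is $\cos\theta_k=\|\Pi_kr\|/\|r\|$.
\item The effective dimension at level $t>0$ is
\[
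N(t)=\sum_j\Big(\frac{\sigma_j^2}{\sigma_j^2+t}\Big)^2 .
\]
\end{itemize}

\subsubsection*{Spectral recommenders}
\begin{itemize}
\item A filter $h:[0,\infty)\to\mathbb R$ gives the scores $\hat Y=h(H)Y$. The rank-$k$ model is $\hat Y_k=P_kY$.
\item The top-$\ell$ list of user $u$ consists of the $\ell$ highest scoring items among those with $Y_{ui}=0$. Adding a multiple of $y_i$ to the $i$-th column of $\hat Y$ changes no list.
\item We write $h[\lambda,\rho]=(h(\lambda)-h(\rho))/(\lambda-\rho)$, so that $g_h(\lambda,\rho)=\lambda h[\lambda,\rho]$. At $\lambda=\rho$ we use the derivative of $h$ if it exists, and $0$ otherwise.
\end{itemize}

\subsubsection*{Bayes scores}
Throughout, the rows of $Y$ are independent. They may have different laws, and the dependence within a row is arbitrary.
\begin{itemize}
\item The Bayes score is $x_{ui}=\mathbb P(Y_{ui}=1\mid Y_{uj},\ j\ne i)$. Put
\[
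x_i=(x_{ui})_u,\qquad w_i=y_i-x_i,\qquad \pi_i=\max_u x_{ui}.
\]
\item Let $Y_{-i}$ be $Y$ without column $i$. Given $Y_{-i}$, the entries of $w_i$ are independent and centered, with variances at most $\pi_i$.
\item The effective popularity is $\rho_i=y_i'w_i$. It satisfies $(1-\pi_i)r_i\le\rho_i\le r_i$, so it is close to $r_i$ when interactions are rare.
\end{itemize}
The symbols $o_P$ and $O_P$ refer to convergence and boundedness in probability.

\section{Popularity bias amplification}

\subsection{The gain law}

We begin with a deterministic fact about rank-one updates.

\begin{lem}\label{l1}
Let $H=H^\circ+\omega yy'$ with $H^\circ\succeq0$ and $\omega>0$. Let $y=x+w$ and $\rho=\omega y'w$. Then
\begin{equation}\label{id}
(H-\rho)y=Hx+H^\circ w,
\end{equation}
and for every $t>0$
\begin{equation}\label{res}
\|(H+t)^{-1}H^\circ w\|\le\Big(1+\sqrt{\frac{\omega\|y\|^2}{4t}}\Big)\,\|(H^\circ+t)^{-1}H^\circ w\|.
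\end{equation}
\end{lem}
\begin{proof}
We have $Hw=H^\circ w+\rho y$, and adding $Hx$ gives \eqref{id}. Next,
\[
(H+t)^{-1}(H^\circ+t)=I-\omega(H+t)^{-1}yy'.
\]
Since $\omega yy'\preceq H$, we have $\omega\|(H+t)^{-1}y\|^2\le\|H(H+t)^{-2}\|\le1/(4t)$. This bounds the norm of the displayed matrix and proves \eqref{res}.
\end{proof}

\begin{thm}[Gain law]\label{t1}
Fix an item $i$ and $t>0$. There is a random variable $\xi_i\ge0$ with
\[
\E[\xi_i^2\mid Y_{-i}]\le\pi_iN(t)
\]
such that the following hold with $\varepsilon_i=\big(1+\sqrt{r_i/(4t)}\big)\xi_i$.

\smallskip\noindent\textbf{A (singular vectors).}
\[
\sum_{j=1}^n\left(\frac{(\sigma_j^2-\rho_i)\,p_j'y_i-\sigma_j^2\,p_j'x_i}{\sigma_j^2+t}\right)^2\le\varepsilon_i^2 .
\]

\noindent\textbf{B (scores).} Simultaneously for all filters $h$, including those chosen from the data,
\[
\big\|h(H)y_i-h(\rho_i)y_i-g_h(H,\rho_i)\,x_i\big\|\le L\varepsilon_i,\qquad L=\max_j\,(\sigma_j^2+t)\,\big|h[\sigma_j^2,\rho_i]\big|.
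\]
\end{thm}
\begin{proof}
Put $H^\circ=Y_{-i}Y_{-i}'$, $S=(H^\circ+t)^{-1}H^\circ$ and $\xi_i=\|Sw_i\|$. The matrix $S$ is a function of $Y_{-i}$, so
\[
\E[\xi_i^2\mid Y_{-i}]=\sum_ux_{ui}(1-x_{ui})(S^2)_{uu}\le\pi_i\tr S^2\le\pi_iN(t).
\]
The last step holds because each eigenvalue of $H^\circ$ is at most the corresponding eigenvalue of $H$. By \eqref{res} with $\omega=1$,
\begin{equation}\label{eps}
\|(H+t)^{-1}H^\circ w_i\|\le\varepsilon_i .
\end{equation}
A: By \eqref{id}, this is \eqref{eps} written in the basis $p_j$.

\noindent B: Multiplying \eqref{id} by $h[H,\rho_i]$ gives
\[
h(H)y_i-h(\rho_i)y_i=g_h(H,\rho_i)x_i+h[H,\rho_i](H+t)\cdot(H+t)^{-1}H^\circ w_i .
\]
Now apply \eqref{eps}.
\end{proof}

\textbf{Interpretation.} The term $h(\rho_i)y_i$ copies the training data and vanishes for every user who has not seen the item. The lists are therefore determined, up to the error term, by $g_h(H,\rho_i)x_i$. The matrix $H$ is common to all items, so two items with proportional Bayes scores are treated differently only through the second argument of $g_h$. Here are the gains of four standard models.
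\begin{itemize}
\item \emph{Co-occurrence counts}, $h(\lambda)=\lambda$. The gain is $\lambda$ at every popularity.
\item \emph{Ridge regression}, $h(\lambda)=\lambda/(\lambda+\tau)$. The gain is $\frac{\lambda}{\lambda+\tau}\cdot\frac{\tau}{\rho+\tau}$, which decreases with popularity.
\item \emph{Factorization with weight decay.} With unrestricted embedding dimension, minimizing $\|Y-UV'\|_F^2+\sqrt\tau(\|U\|_F^2+\|V\|_F^2)$ gives $h(\lambda)=(1-\sqrt{\tau/\lambda})_+$ \cite{MHT}. For $\lambda>\tau$ the gain is
\[
\frac{\lambda-\sqrt{\tau\lambda}}{\lambda-\rho}\quad(\rho\le\tau),\qquad\frac{\sqrt{\tau\lambda}}{\rho+\sqrt{\rho\lambda}}\quad(\rho\ge\tau).
\]
It peaks at $\rho=\tau$, the square of the weight decay coefficient.
\item \emph{Truncation}, $h(\lambda)=\mathbf 1[\lambda>\tau]$. The gain is $\lambda/|\lambda-\rho|$ when exactly one of $\lambda,\rho$ exceeds $\tau$, and $0$ otherwise.
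\end{itemize}

\begin{rem}\label{r1}
Suppose that $\pi_i$ is comparable to $r_i/n$, so that $\|x_i\|^2$ is of order $\pi_ir_i$. Then $\varepsilon_i/\|x_i\|$ is at most of order $\sqrt{N(t)/\min(r_i,t)}$. In particular, for $r_i\le t$ the law is informative once the item has many more interactions than the effective dimension.

This threshold cannot be lowered in general. Let the other columns be the indicators of $b$ disjoint groups of $t$ users, with $n=bt$. Let $x_i=\pi e$ with $\pi\le1/(2b)$, and let $h(\lambda)=\lambda$. Then $b/4\le N(t)\le b+1$. The error in B equals $\|H^\circ w_i\|$, with mean square $t^2b\pi(1-\pi)$, while $\|H^\circ x_i\|^2=t^2n\pi^2$. The ratio is of order $N(t)/\E r_i$.
\end{rem}

The next two corollaries concern the rank-$k$ model, with $1\le k<n$. They allow $\sigma_k=\sigma_{k+1}$.

\begin{cor}[Truncated SVD]\label{c1}
If $\rho_i<\sigma_k^2$, then
\[
\Big\|P_ky_i-\sum_{j\le k}\frac{\sigma_j^2}{\sigma_j^2-\rho_i}\,p_jp_j'x_i\Big\|\le\frac{\sigma_k^2+t}{\sigma_k^2-\rho_i}\,\varepsilon_i .
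\]
If $\rho_i>\sigma_{k+1}^2$, then
\[
\Big\|P_ky_i-y_i-\sum_{j>k}\frac{\sigma_j^2}{\rho_i-\sigma_j^2}\,p_jp_j'x_i\Big\|\le\frac{\sigma_{k+1}^2+t}{\rho_i-\sigma_{k+1}^2}\,\varepsilon_i .
\]
\end{cor}
\begin{proof}
Let $\eta_j$ be the $j$-th numerator in Theorem \ref{t1}A. For $\sigma_j^2\neq\rho_i$ we have $p_j'y_i=(\sigma_j^2p_j'x_i+\eta_j)/(\sigma_j^2-\rho_i)$. Substitute this in $P_ky_i=\sum_{j\le k}p_jp_j'y_i$ in the first case, and in $P_ky_i-y_i=-\sum_{j>k}p_jp_j'y_i$ in the second. Over these ranges $(\sigma_j^2+t)/|\sigma_j^2-\rho_i|$ is largest at $j=k$ and at $j=k+1$, respectively.
\end{proof}

Below the cutoff, the $j$-th retained component is thus amplified by $(1-\rho_i/\sigma_j^2)^{-1}$. This factor is smallest for the principal component and largest for the last one retained. It suggests correcting the item embeddings, while keeping the rank and the user embeddings:
\[
\tilde Y_k=\sum_{j\le k}\sigma_jp_j\tilde q_j',\qquad(\tilde q_j)_i=\Big(1-\frac{r_i}{\sigma_j^2}\Big)(q_j)_i .
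\]
The correction works on both sides of the cutoff, and also at the cutoff.

\begin{cor}[Corrected SVD]\label{c2}
If $\sigma_k>0$ and $\pi_i\le1/2$, then the $i$-th column $\tilde y_i$ of $\tilde Y_k$ satisfies
\[
\|\tilde y_i-P_kx_i\|\le2\pi_i\|w_i\|+2(1+t/\sigma_k^2)\,\varepsilon_i .
\]
\end{cor}
\begin{proof}
Write $r_i=(1+\phi_i)\rho_i$ with $0\le\phi_i\le2\pi_i$. Then $r_iy_i=(1+\phi_i)(Hw_i-H^\circ w_i)$. With $H^+$ the pseudoinverse,
\begin{equation}\label{corr}
\tilde y_i=P_ky_i-r_iP_kH^+y_i=P_kx_i-\phi_iP_kw_i+(1+\phi_i)P_kH^+H^\circ w_i .
\end{equation}
Now use \eqref{eps} and $\|P_kH^+(H+t)\|=1+t/\sigma_k^2$.
\end{proof}

In the setting of Remark \ref{r1}, the additional error $2\pi_i\|w_i\|$ is of order $\sqrt{\pi_i}\,\|x_i\|$. So on sparse data the corrected model applies the same projection $P_k$ to the Bayes scores of all sufficiently observed items.

\subsection{Popularity-neutral models}

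Common debiasing methods weight the items before filtering, or rescale their scores afterwards. A \emph{scheme} $(\omega,h,c)$ consists of continuous functions $\omega,c:(0,\infty)\to(0,\infty)$ and a nonconstant filter $h\in C^1[0,\infty)$. With popularity measured in units of $R$, it gives item $i$ the score vector
\[
s_i=c(r_i/R)\,h(H_\omega)\,y_i,\qquad H_\omega=\frac1R\sum_j\omega(r_j/R)\,y_jy_j' .
\]
Empty columns are ignored.

We measure bias by comparing two items that appeal to the same users and differ only in intensity. A \emph{twin test} is a sequence of interaction matrices, indexed by integers $R\to\infty$, with the following properties.
\begin{itemize}
\item Columns $1$ and $2$ have independent Bernoulli entries with mean vectors $a_1x$ and $a_2x$. Here $0<a_1<a_2$ are fixed, $e'x=R$ and $\|x\|_\infty\to0$.
\item The other columns are deterministic. Their contribution $H_0$ to $H_\omega$ satisfies $\|H_0\|=O(1)$ and $\|x\|_\infty(1+\tr H_0^2)=o(\|x\|^2)$.
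\end{itemize}
The last condition is the sample size requirement of Remark \ref{r1}. Let $\Delta$ equal $s_2/a_2-s_1/a_1$ on the users who have seen neither twin, and $0$ on the others. It is the advantage of the more popular twin per unit of true probability. A scheme is \emph{neutral} if $\|\Delta\|=o_P(\|x\|)$ in every twin test.

\begin{thm}[Classification]\label{t2}
\textbf{A.} A scheme is neutral if and only if at least one of the following holds:
\begin{enumerate}
\item[(i)] $\omega(a)$ is proportional to $1/a$ and $c$ is constant;
\item[(ii)] $h(\lambda)=\alpha+\beta\lambda/(1+\gamma\lambda)$ for constants $\alpha$, $\beta\ne0$, $\gamma\ge0$, and $c(a)$ is proportional to $1+\gamma a\omega(a)$.
\end{enumerate}
\textbf{B.} Let $\omega=c=1$. Then $x'\Delta\ge-o_P(\|x\|^2)$ in every twin test if and only if $h$ is convex. Likewise, $x'\Delta\le o_P(\|x\|^2)$ in every twin test if and only if $h$ is concave.
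\end{thm}

\textbf{Interpretation.}
\begin{itemize}
\item Family (i) divides column $i$ by $\sqrt{r_i}$, filters, and multiplies back. Among the power normalizations of \cite{Nik}, only this exponent makes every filter neutral.
\item Family (ii) is weighted ridge regression with one particular rescaling. EASE \cite{St1} multiplies the ridge scores of unseen items by $1/[(I+\gamma Y'Y/R)^{-1}]_{ii}$, whose leading term is $1+\gamma r_i/R$. This is the rescaling in (ii).
\item A filter that discards an interval of the spectrum is never of the form (ii). Unless it is used with square-root normalization, no rescaling of its output by a function of popularity makes it neutral. The model $\tilde Y_k$ is outside the classification, since its filter depends on the item.
\end{itemize}

\subsection{What a rank-$k$ model recommends}

To identify the lists we need a deterministic limit for individual scores, uniformly over items. Let the $Y_{ui}$ now be independent Bernoulli variables whose mean matrix $X$ has fixed rank $K$. The columns of $X$ are then the Bayes scores $x_i$. Let $v_1,\dots,v_K$ be the left singular vectors of $X$. Order the items so that the expected popularities $\bar r_i=e'x_i$ are nonincreasing, and put
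\[
\tau=\bar r_k,\qquad a_i=\bar r_i/\tau,\qquad V_1=\sum_ia_i,\qquad V_2=\sum_i\min(1,a_i)^2 .
\]
We let $n\to\infty$, with $m$, $k$ and $X$ depending on $n$, and assume:
\begin{itemize}
\item[(H1)] $X_{ui}\le\kappa\bar r_i/n$ for a fixed $\kappa$, and $\bar r_1=o(n)$;
\item[(H2)] $K<k<m-K$ and $\bar r_{k-K}/\bar r_{k+K+1}\to1$;
\item[(H3)] $V_1^2=o(n)$ and $V_1V_2=o(\tau)$.
\end{itemize}
Let $X_{>k}$ consist of the columns with $i>k$. We consider two regimes:
\begin{itemize}
\item[(S)] \emph{Strong tastes:} $\sigma_K^2(X_{>k})/\tau\to\infty$. Here we put $\lambda_1=\dots=\lambda_K=\infty$.
\item[(M)] \emph{Moderate tastes:} $\sigma_l^2(X)/\tau\to\lambda_l\in(0,\infty)\setminus\{1\}$ for $l\le K$, and $\sum_i\bar r_i^3=o(n\tau^2)$.
\end{itemize}
Condition (H3) only asks for enough users. Replicating every row of $X$ sufficiently often makes it true and preserves the other conditions. We do not claim that it is optimal.

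Fix $\delta\in(0,1)$ and let $\Omega=\{(u,i):Y_{ui}=0,\ |a_i-1|\ge\delta\}$. Call an array $(E_{ui})$ \emph{negligible} if
\[
\sum_u\ \max_{i:(u,i)\in\Omega}E_{ui}^2=o_P(\tau^2/n).
\]
In that case, for each $\eta>0$, all but $o_P(n)$ users have $|E_{ui}|\le\eta\tau/n$ for all their items in $\Omega$ at once. Note that $\tau/n$ is the average Bayes score of item $k$.

\begin{thm}[Entrywise limit]\label{t3}
Assume (H1)--(H3) and either (S) or (M). Put
\[
X^*_{ui}=\sum_{l=1}^KG(\lambda_l,a_i)\,(v_lv_l'X)_{ui},\qquad
G(\lambda,a)=\begin{cases}1/(1-a/\lambda),&a<1<\lambda\le\infty,\\ \lambda/(a-\lambda),&\lambda<1<a,\\ 0,&\text{otherwise.}\end{cases}
\]
Then $\hat Y_k-X^*$ is negligible. In particular, under (S),
\[
X^*_{ui}=X_{ui}\quad\text{if }\bar r_i<\bar r_k,\qquad X^*_{ui}=0\quad\text{if }\bar r_i>\bar r_k .
\]
Under (S) the corrected model recovers both groups of items: the array $(\tilde Y_k-X)_{ui}/(1+a_i)$ is negligible.
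\end{thm}

Items with $a_i$ close to $1$ are left out of $\Omega$, but the theorem still locates the lists.

\begin{cor}[Lists and alignment]\label{c3}
Assume (H1)--(H3), (S) and $X_{ui}\ge\bar r_i/(\kappa n)$. Assume also that for every small $\delta>0$ the number of items with $1-2\delta\le a_i\le1-\delta$ tends to infinity. Fix $\ell\geq1$ and $\epsilon>0$.
\begin{enumerate}
\item[(i)] For all but $o_P(n)$ users, the top-$\ell$ list of $\hat Y_k$ contains no item with $\bar r_i\ge(1+\epsilon)\bar r_k$.
\item[(ii)] If $K=1$, then for all but $o_P(n)$ users every item on that list has $|\bar r_i/\bar r_k-1|<\epsilon$.
\item[(iii)] $\cos\theta_k\to1$ in probability. If $K=1$ and $\sigma_1^2(X)/\bar r_1\to\infty$, then also $\cos\theta_1\to1$ in probability.
\end{enumerate}
\end{cor}

\begin{rem}[Zipf's law]
Let $X_{ui}=\bar r_i/n$ with $\bar r_i=\bar r_1i^{-\alpha}$ and $0<\alpha<1$. Let $k\to\infty$ with $k\le m/2$, and assume (H1) and (H3). Condition (S) holds whenever $k\bar r_k/n\to\infty$. By (ii), almost every user is then shown only items of popularity rank $(1+o(1))k$, although every user's true ranking starts with items $1,2,\dots$

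For example, take $m=n$ and $\bar r_i=n\,i^{-3/4}/\log n$. Then $V_1\asymp k^{3/4}n^{1/4}$ and $V_2\asymp k$, and all the conditions hold for $\log^5n\le k\le n^{1/4}$. For $\alpha<1/2$, $\bar r_1=n/\log m$ and enough users, the same conclusion holds together with $\cos\theta_1\to1$. Hence no lower bound on the exposure of the most popular items can follow from the alignments of \cite{Lin,Ly} alone.
\end{rem}

\begin{rem}[Log-normal popularity]
Let $X_{ui}=\bar r_i/n$, with $\bar r_i$ proportional to the $(1-\frac i{m+1})$-quantile of a fixed log-normal law. Let $k\to\infty$ with $k=o(m)$, and assume (H1) and (H3). Suppose that $\|\bar r\|^2/(n\bar r_k)\to\lambda\in(1,\infty)$. Then $\sum_i\bar r_i^3/\|\bar r\|^2$ is of the order of the median popularity, which is $o(\tau)$, so (M) holds. An item less popular than the $k$-th has its score inflated by the factor $\lambda/(\lambda-\bar r_i/\bar r_k)$. This factor is arbitrarily large when $\lambda$ and $\bar r_i/\bar r_k$ are close to $1$.
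\end{rem}

\section{Appendix}

\subsection{Theorem \ref{t2}}

\begin{proof}
Write $H=H_\omega$ and $\psi(a)=a\omega(a)$. Let $J$ be the coordinate projector onto the users who have seen neither twin.

\textbf{Step 1. The limit of a twin test.} For $i=1,2$ apply Lemma \ref{l1} with $t=1$, $y=y_i$, $w=y_i-a_ix$ and weight $\omega(r_i/R)/R$. The matrix $H^\circ$ is independent of $y_i$ and differs from $H_0$ by a matrix of rank at most one. As in Theorem \ref{t1}, and by interlacing,
\[
\E\|(H^\circ+1)^{-1}H^\circ w\|^2\le a_i\|x\|_\infty(1+\tr H_0^2)=o(\|x\|^2).
\]
We have $r_i/R\to a_i$ and $\rho\to\psi(a_i)$ in probability. So $\|H\|$ is bounded by a constant with probability tending to one. Also $h[\cdot,\cdot]$ is uniformly continuous on compact sets. Multiplying \eqref{id} by $Jh[H,\rho]$ and using $Jy_i=0$, we get
\begin{equation}\label{twin}
\|\Delta-JF(H)x\|=o_P(\|x\|),\qquad F(\lambda)=\lambda\big(c(a_2)h[\lambda,\psi(a_2)]-c(a_1)h[\lambda,\psi(a_1)]\big).
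\end{equation}

\textbf{Step 2. Sufficiency.} In case (i), $\psi$ and $c$ are constant, so $F=0$. In case (ii),
\begin{equation}\label{mob}
h[\lambda,\psi]=\frac{\beta}{(1+\gamma\lambda)(1+\gamma\psi)},
\end{equation}
and again $F=0$. For B, note that $\E\|(I-J)x\|^2\le(a_1+a_2)\|x\|_\infty\|x\|^2$. Hence $x'\Delta=x'F(H)x+o_P(\|x\|^2)$. When $\omega=c=1$, we have $F\ge0$ for convex $h$ and $F\le0$ for concave $h$.

\textbf{Step 3. Tests that isolate one eigenvalue.} Fix $\lambda>0$ and $a_1<a_2$. Suppose that $H_0$ has a unit eigenvector $v$ whose eigenvalue tends to $\lambda$, and that $R\|v\|_\infty^2\to0$. Then
\[
\|(I-J)v\|^2\le(r_1+r_2)\|v\|_\infty^2=o_P(1).
\]
Since $(H-H_0)J=0$, it follows that $\|(H-\lambda)v\|=o_P(1)$. By continuity of $F$ we get $\|F(H)v-F(\lambda)v\|=o_P(1)$, and \eqref{twin} yields
\begin{equation}\label{probe}
v'\Delta=F(\lambda)\,v'x+o_P(\|x\|).
\end{equation}
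We use two constructions, both with $b=\lfloor\sqrt R\rfloor$.

\emph{Test for A.} Write $\lambda=q\,\omega(1)\vartheta$ with $q$ a positive integer and $\vartheta\in(0,1)$. Take $b$ disjoint groups of users of the form $A_j\cup B_j$, where $|A_j|=|B_j|=R$ and $|A_j\setminus B_j|=\lceil\vartheta R\rceil$. For each $j$ include $q$ columns $\mathbf 1_{A_j}$ and $q$ columns $\mathbf 1_{B_j}$. Put $x=b^{-1}\sum_j\mathbf 1_{A_j}$. Then $\|H_0\|=O(1)$, $\tr H_0^2=O(b)$, $\|x\|_\infty=1/b$ and $\|x\|^2=R/b$, so this is a twin test.

Let $v$ be the normalization of $\sum_j(\mathbf 1_{A_j}-\mathbf 1_{B_j})$. It is an eigenvector of $H_0$ with eigenvalue $q\,\omega(1)\lceil\vartheta R\rceil/R\to\lambda$. Moreover $R\|v\|_\infty^2=O(1/b)$ and $v'x/\|x\|\to\sqrt{\vartheta/2}$. By \eqref{probe}, neutrality forces $F(\lambda)=0$.

\emph{Test for B.} Let $\omega=c=1$. Split $n=b\lceil\lambda R\rceil$ users into $b$ equal groups and include the indicator of each group as a column. With $x=(R/n)e$ this is a twin test, and \eqref{probe} applies to $v=x/\|x\|$. So $x'\Delta/\|x\|^2\to F(\lambda)$ in probability. The first inequality in B therefore makes $h[\lambda,\cdot]$ nondecreasing on $(0,\infty)$ for every $\lambda>0$, which is convexity. The concave case is symmetric.

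\textbf{Step 4. The functional equation.} For a neutral scheme, Step 3 and continuity show that $\varphi(\lambda)=c(a)h[\lambda,\psi(a)]$ does not depend on $a$, for every $\lambda\ge0$. As $h$ is nonconstant, the continuous function $\varphi$ is not identically zero. If $\psi$ is constant, it follows that $c$ is constant, and (i) holds.

Otherwise choose two arguments at which $\psi$ takes values $\psi_1\ne\psi_2$, and let $c_1,c_2$ be the values of $c$ there. Then
\begin{equation}\label{fe}
h(\lambda)=h(\psi_j)+\varphi(\lambda)(\lambda-\psi_j)/c_j\qquad(j=1,2).
\end{equation}
Subtracting gives
\[
\varphi(\lambda)\Big(\frac{\lambda-\psi_1}{c_1}-\frac{\lambda-\psi_2}{c_2}\Big)=h(\psi_2)-h(\psi_1).
\]
The bracket is an affine function that is not identically zero. If the right side were zero, $\varphi$ would vanish identically. So the bracket has no zero on $[0,\infty)$, and $\varphi(\lambda)$ is proportional to $1/(1+\gamma\lambda)$ for some $\gamma\ge0$. By \eqref{fe}, $h$ has the form in (ii). By \eqref{mob}, $c(a)$ is proportional to $1+\gamma\psi(a)$.
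\end{proof}

\subsection{Theorem \ref{t3}}

\begin{proof}
Put $W=Y-X$, $D=\diag(\bar r_i)$ and $B=(D+\tau)^{-1/2}$. Let $Q$ project onto the column space of $X$. Constants $C$ depend only on $K,\kappa,\delta$. Since $V_1,V_2\ge k$, condition (H3) gives $V_1/\tau\to0$ and $V_1/n\to0$.

\textbf{Step 1. The noise is nearly diagonal.} The matrix $\bar D=\E W'W$ is diagonal, and $(1-\kappa\bar r_1/n)D\preceq\bar D\preceq D$. The entry $(W'W)_{ij}$ has variance at most $\kappa\bar r_i\bar r_j/n$ for $i\ne j$, and at most $\bar r_i$ for $i=j$. Also $\E\|Qw_i\|^2\le K\kappa\bar r_i/n$. Hence, with $M=B(W'W-\bar D)B$,
\[
\E\|M\|_F^2\le\frac{\kappa V_1^2}n+\frac{V_1}\tau\to0,\qquad\E\|QWB\|_F^2\le\frac{K\kappa V_1}n\to0 .
\]
In particular,
\begin{equation}\label{form}
\|B(W'W-D)B\|=o_P(1),\qquad\|QWB\|=o_P(1).
\end{equation}
The variables $r_i$ and $\rho_i$ have means $\bar r_i$ and $\bar D_{ii}$, and variances at most $\bar r_i$. Since $\sum_i\bar r_i/(\bar r_i+\tau)^2\le V_1/\tau$, Chebyshev's inequality gives
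\begin{equation}\label{deg}
\max_i\frac{|r_i-\bar r_i|+|\rho_i-\bar r_i|}{\bar r_i+\tau}=o_P(1).
\end{equation}

\textbf{Step 2. The cutoff and the effective dimension.} By \eqref{form} and the min-max principle, $\sigma_j^2(W)=\bar r_j+o_P(1)(\bar r_j+\tau)$ uniformly in $j$. As $X$ has rank $K$,
\[
\sigma_{k+K+1}(W)\le\sigma_{k+1}\le\sigma_k\le\sigma_{k-K}(W).
\]
So (H2) gives
\begin{equation}\label{cut}
\sigma_k^2/\tau\to1,\qquad\sigma_{k+1}^2/\tau\to1\qquad\text{in probability.}
\end{equation}
Let $W_{>k}$ be $W$ with its first $k$ columns set to zero. Then $Y-W_{>k}$ has rank at most $k+K$, and $\bar r_i+\tau\le2\tau$ for $i>k$. Therefore
\[
N(\tau)\le k+K+\tau^{-2}\|W_{>k}'W_{>k}\|_F^2\le k+K+2V_2+8\|M\|_F^2 .
\]
Thus $\E N(\tau)=O(V_2)$. By (H1) and (H3), the variables of Theorem \ref{t1} with $t=\tau$ satisfy
\begin{equation}\label{xi}
\E\sum_i\xi_i^2\le\frac{\kappa\tau V_1}n\,\E N(\tau)=o(\tau^2/n).
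\end{equation}

\textbf{Step 3. The spectral position of the tastes.} Fix $s>0$ and put $t=s\tau$. The ridge regression identity states that
\[
t\,v_l'(H+t)^{-1}v_l=\min_{\beta\in\mathbb R^m}\big(\|v_l-Y\beta\|^2+t\|\beta\|^2\big).
\]
Since $v_l-X\beta$ lies in the range of $Q$, the objective equals
\[
\|v_l-X\beta\|^2-2(v_l-X\beta)'QW\beta+\beta'(W'W+t)\beta .
\]
By \eqref{form}, this is $(1+o_P(1))\big(\|v_l-X\beta\|^2+\beta'(D+t)\beta\big)$ uniformly in $\beta$. Minimizing gives
\[
t\,v_l'(H+t)^{-1}v_l=(1+o_P(1))\,v_l'\big(I+X(D+t)^{-1}X'\big)^{-1}v_l .
\]
The right side tends to $s/(s+\lambda_l)$, because
\[
X(D+t)^{-1}X'\succeq\frac{\sigma_K^2(X_{>k})}{(1+s)\tau}\,Q\quad\text{under (S)},
\]
\[
\Big\|X(D+t)^{-1}X'-\frac{XX'}t\Big\|\le\sum_i\frac{\bar r_i\|x_i\|^2}{t^2}\le\frac{\kappa\sum_i\bar r_i^3}{nt^2}\to0\quad\text{under (M)}.
\]
Let $\nu_l$ be the probability measure on $[0,\infty]$ with mass $(p_j'v_l)^2$ at $\sigma_j^2/\tau$. We have shown that $\int\frac s{s+z}\,d\nu_l(z)\to\frac s{s+\lambda_l}$ in probability for each $s>0$. These integrands and the constants span a dense subspace of $C[0,\infty]$. So the $\nu_l$-mass of every neighbourhood of $\lambda_l$ tends to $1$ in probability.

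\textbf{Step 4. Uniformity over items.} Call $i$ a \emph{tail} item if $a_i\le1-\delta$, and a \emph{head} item if $a_i\ge1+\delta$. We treat the two classes in parallel, with the following notation:
\[
\begin{array}{llll}
\text{tail, }d\ge0:&b_i=\rho_i/\sigma_k^2,&T_d=\sum_{j\le k}(\sigma_k^2/\sigma_j^2)^dp_jp_j',&t_{dl}=\mathbf 1[\lambda_l>1]\,\lambda_l^{-d};\\[4pt]
\text{head, }d\ge1:&b_i=\sigma_{k+1}^2/\rho_i,&T_d=\sum_{j>k}(\sigma_j^2/\sigma_{k+1}^2)^dp_jp_j',&t_{dl}=\mathbf 1[\lambda_l<1]\,\lambda_l^{d}.
\end{array}
\]
For $\lambda_l=\infty$ this means $t_{0l}=1$, and $t_{dl}=0$ for $d\ge1$.

By \eqref{deg} and \eqref{cut}, $b_i=a_i+o_P(1)$ uniformly over tail items, and $a_ib_i=1+o_P(1)$ uniformly over head items. So, with probability tending to one, $b_i\le\zeta:=1-\delta/3$ in both classes and $r_i\le2(1+a_i)\tau$ for all items. On this event and by \eqref{cut}, both error bounds of Corollary \ref{c1} may be taken to be at most $C\xi_i$. For a head item, the prefactor is at most $C/a_i$ and $\varepsilon_i\le C\sqrt{a_i}\,\xi_i$. By \eqref{xi}, these errors form a negligible array. The term $y_i$ vanishes on $\Omega$.

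Expanding the gains in geometric series, we write the main term of Corollary \ref{c1} as
\[
\sum_db_i^dT_dx_i=\sum_{l=1}^K(v_l'x_i)\sum_db_i^d\,(t_{dl}v_l+f_{dl}),\qquad f_{dl}=T_dv_l-t_{dl}v_l .
\]
Within each class, the vectors $f_{dl}$ do not depend on $i$, and $\|f_{dl}\|\le2$. Since $\lambda_l\ne1$, Step 3 and \eqref{cut} give $\|f_{dl}\|=o_P(1)$ for each fixed $d$.

By (H1), $|v_l'x_i|\le\|x_i\|\le\sqrt\kappa\,a_i\tau/\sqrt n$. With probability tending to one, $a_ib_i^d\le C\zeta^d$ in both classes; for head items this uses $d\ge1$. So the contribution of the $f_{dl}$ to entry $(u,i)$ is at most $C\tau z_u/\sqrt n$ in absolute value, where
\[
z_u=\sum_{l,d}\zeta^d|(f_{dl})_u|,\qquad\|z\|\le\sum_{l,d}\zeta^d\|f_{dl}\|=o_P(1).
\]
This contribution is negligible.

Finally, summing the series gives
\[
a_i\Big|\sum_db_i^dt_{dl}-G(\lambda_l,a_i)\Big|=o_P(1)
\]
uniformly in both classes. The rest of the main term therefore differs from $X^*_{ui}$ by at most $o_P(1)\,\tau n^{-1/2}\sum_l|(v_l)_u|$, which is also negligible. This proves the first claim.

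\textbf{Step 5. The corrected model.} Assume (S). We use \eqref{corr}, and in this step we divide the $i$-th column of every array by $1+a_i$.

For every item, $P_kx_i-x_i=\sum_l(v_l'x_i)f_{0l}$, so $P_kX-X$ is negligible. The last term of \eqref{corr} has norm at most $C(1+a_i)\xi_i$ before the division, so it is negligible by \eqref{xi}. For the middle term, $P_kW=\hat Y_k-P_kX$ differs from $X^*-X$ by a negligible array. Since $|X^*_{ui}-X_{ui}|\le\kappa a_i\tau/n$ and $\max_i\phi_i\le2\kappa\bar r_1/n\to0$, the columns $\phi_iP_kw_i$ form a negligible array as well.
\end{proof}

\subsection{Corollary \ref{c3}}

\begin{proof}
We may assume that $\epsilon$ is small. Put $\delta=\epsilon/3$ and $\eta=\delta/(3\kappa)$. Fix $\ell$ reference items with $1-2\delta\le a_i\le1-\delta$. The expected number of users who have seen any of them is at most $\ell\tau=o(n)$. By Theorem \ref{t3}, all but $o_P(n)$ of the other users have all their scores in $\Omega$ within $\eta\tau/n$ of $X^*$. Fix such a user $u$.

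(i) Each reference item scores at least $((1-2\delta)/\kappa-\eta)\tau/n$. Each unseen item with $a_i\ge1+\epsilon$ scores at most $\eta\tau/n$, which is smaller.

(ii) Here $X_{ui}=\alpha_u\bar r_i/n$ with $\alpha_u\ge1/\kappa$. An unseen item with $a_i\le1-3\delta$ scores at most $(\alpha_u(1-3\delta)+\eta)\tau/n$. Each reference item scores at least $(\alpha_u(1-2\delta)-\eta)\tau/n$, which is larger. Together with (i) this proves the claim.

(iii) By \eqref{cut},
\[
\|(I-\Pi_k)r\|^2=\|(I-\Pi_k)Y'e\|^2\le n\sigma_{k+1}^2=O_P(n\tau).
\]
By (H1) and (S), $\|\bar r\|^2/(n\tau)\ge\|X\|_F^2/(\kappa\tau)\to\infty$. Also $\E\|r-\bar r\|^2\le V_1\tau=o(n\tau)$. Hence $\|r-\bar r\|=o_P(\|\bar r\|)$ and $\cos\theta_k\to1$.

Under the additional hypothesis, \eqref{form} gives $\|W\|^2=O_P(\bar r_1)=o_P(\sigma_1^2(X))$. The right singular vector of $X$ is $\bar r/\|\bar r\|$, so
\[
\sigma_1(X)\,\frac{|\bar r'q_1|}{\|\bar r\|}=\|Xq_1\|\ge\sigma_1(X)-2\|W\| .
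\]
It follows that $\cos\theta_1\to1$.
\end{proof}

\end{document}
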